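# Stochastic Minimization of the Sum of Three Convex Functions beyond Operator Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimization of $f(x)+g(x)+h(Kx)$ when the gradient of the smooth term $f$ is observed with variance $\chi^2$. In terms of the smoothness constant $L_f$ and the norm $L_K$ of $K$, the optimal rate is known to be $O(L_f/N^2+L_K/N+\chi/\sqrt N)$. We show that both constants can be replaced by entropy numbers of order $\sqrt N$, with the noise term unchanged and no logarithmic loss. In particular, finitely many large singular values of $K$, or of a curvature bound for $f$, eventually drop out of the rate. The algorithm uses no function values and is not given the singular vectors. The results concern oracle complexity; the auxiliary computations are expensive.

## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^p} f(x)+g(x)+h(Kx), \tag{P}$$

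where $f,g,h$ are closed proper convex functions and $K\in\mathbb R^{l\times p}$. We access $g$ and $h$ through their proximity operators, and $K$ through products with $K$ and $K^T$. The function $f$ is differentiable and satisfies

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_H^2\qquad\text{for all }x,x' \tag{1}$$

for some matrix $0\preceq H\preceq L_fI$, which need not be known. Here $\|x\|_H^2=x^THx$, and $\|\cdot\|$ is the Euclidean or operator norm. We assume $\|K\|\le L_K$.

The choice $H=L_fI$ is ordinary smoothness. The following examples have more structure than $L_f$ and $L_K$ record.

**Sparse generalized lasso** For a design matrix $A$, condition (1) holds with $H=A^TA$ in linear regression and $H=A^TA/4$ in logistic regression. A few strong common factors in the covariates make a few eigenvalues much larger than the rest.

**Nonsmooth losses** With the hinge or square-root loss, $K$ is the design matrix, so the same factors inflate $L_K$.

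**Tomography** Here $f(x)=\frac12\|Ax-b\|^2$ and $A$ discretizes a compact operator, so the eigenvalues of $H=A^TA$ decay.

### 1.1 Primal-dual formulation

We work with the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+g(x)+\langle Kx,y\rangle-h^*(y), \tag{PD}$$

where $\mathcal X=\mathbf{dom}\,g$ and $\mathcal Y=\mathbf{dom}\,h^*$. We are given points $x^0\in\mathcal X$, $y^0$ and radii $R_X,R_Y>0$ such that

$$\mathcal X\subset\mathbb B:=\{x:\|x-x^0\|\le R_X\},\qquad \mathcal Y\subset\{y:\|y-y^0\|\le R_Y\}.$$

Accuracy is measured by the duality gap

$$\mathcal G^\star(\hat x,\hat y)=\sup_{y\in\mathcal Y}\mathcal L(\hat x,y)-\inf_{x\in\mathcal X}\mathcal L(x,\hat y).$$

Conditionally on the past, each stochastic gradient satisfies

$$\mathbb E\,\widehat{\nabla f}(x)=\nabla f(x),\qquad \mathbb E\|\widehat{\nabla f}(x)-\nabla f(x)\|^2\le\chi^2. \tag{2}$$

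### 1.2 Rate of convergence

**Known rate** Ko and Won (2019, Theorem 3 and Corollary 3) reach an expected gap of

$$O\!\left(\frac{L_fR_X^2}{N^2}+\frac{L_KR_XR_Y}{N}+\frac{\chi R_X}{\sqrt N}\right) \tag{3}$$

with $O(N)$ calls to each oracle. This is optimal among bounds that depend only on the displayed quantities.

**New rate** For a matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, define

$$e_k(A)=\max_{i\ge1}\big(2^{-k}\sigma_1(A)\cdots\sigma_i(A)\big)^{1/i}.$$

Up to an absolute factor, this is the entropy number of $A$: the least radius of $2^k$ balls that cover the image of the unit ball (Gordon et al., 1987). It never exceeds $\|A\|$ and can be exponentially smaller. For every $1\le k\le N$ we obtain the rate

$$O\!\left(\frac{e_k(H)R_X^2}{N^2}+\frac{e_k(K)R_XR_Y}{N}+\frac{\chi R_X}{\sqrt N}+\frac{k\chi R_X}{N}\right). \tag{4}$$

Taking $k=1$ recovers (3). For $k\le\sqrt N$, the third term absorbs the fourth. Throughout, $O(\cdot)$ hides only absolute constants.

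### 1.3 Contributions

1. We attain (4) with an expected $O(N)$ stochastic gradients, products with $K$ and $K^T$, and evaluations of $\mathbf{prox}_h$ (Theorem 1). The bound on evaluations of $\mathbf{prox}_g$ still involves the operator norms.
2. We show that the number of stochastic gradients can be made independent of $K$ (Theorem 2).
3. We show that noise spread over many directions permits a larger $k$ for the primal error, up to $k=N$ (Theorem 3).

## 2 Related works

Rate (3) is due to Chen et al. (2014) for $g\equiv0$, and to Ko and Won (2019) and Zhao et al. (2019) for three functions. Ouyang and Xu (2021) give lower bounds for its deterministic terms. Gradient sliding removes $L_K$ from the gradient count but retains $L_f$ (Lan and Ouyang, 2022; Lan et al., 2023). Recent work treats strong convexity (Sadiev et al., 2026) and unknown problem constants (Ji and Lan, 2026).

Rates that depend on the spectrum are classical for conjugate gradients (Axelsson and Lindskog, 1986). Two recent results are closest to ours.

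- Liu et al. (2023) minimize a $\mu$-strongly convex quadratic with $\tilde O(\min_k\{k+\sqrt{\sigma_k(H)/\mu}\})$ exact gradients. They also treat Lipschitz Hessians and finite sums.
- Karmarkar et al. (2025, Theorem 1.5) solve composite bilinear games on unit balls with $O((\|K\|_{S_q}/\epsilon)^{q/(q+1)})$ exact products, where $\|\cdot\|_{S_q}$ is the Schatten norm. Access to the composite term is not counted.

Neither result treats the oracle (2). For (PD), the second bound follows from (4) with $H=0$, $\chi=0$ and $k=N$.

Cutting planes have been combined with gradient steps by Bubeck and Lee (2016) and Rodomanov and Nesterov (2023). Gladin et al. (2021) and Fomin and Gasnikov (2026) apply them to a known low-dimensional block. For Lipschitz objectives under (2), averaging the noise out of every cut costs $\tilde O(p+p\chi^2R_X^2/\epsilon^2)$ samples. Marsden et al. (2025) remove the second factor $p$ for isotropic noise. We know of no earlier bound that, under (2) alone, removes large singular values and keeps the noise term of (3).

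Our method borrows the following ideas:

- smoothing (Nesterov, 2005) and the similar-triangles method (Gasnikov and Nesterov, 2018);
- centers of gravity (Levin, 1965) and exponential weights with a Gaussian prior (see van der Hoeven et al., 2018);
- space dilation along gradient differences (Shor, 1985), triggered by a failed smoothness test in the spirit of Karmarkar et al. (2025);
- damped momentum (Carmon et al., 2022) and accuracy certificates (Nemirovski et al., 2010).

The new ingredient pairs a damped move with a rare random cut, so that a term too noisy to test cancels in expectation.

## 3 Algorithm Tilt-or-Cut

**Choice of the parameters.** The inputs are integers $1\le k\le N$ and an accuracy $\epsilon>0$. Fix $\kappa=10^{-6}$ and put

$$\gamma=\frac kN,\quad s^2=\frac{R_X^2}{k},\quad \delta=\frac{\epsilon}{R_Y^2},\quad \tau=\frac{\kappa^2\epsilon N^2}{R_X^2},\quad \vartheta=\frac{\kappa\epsilon}{N},$$

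$$\eta_j=\frac{jk}{\epsilon N^2},\quad A_j=\sum_{i=1}^j\eta_i,\quad L=L_f+\frac{L_K^2}{\delta},\quad L'=32L+\tau.$$

**Choice of the splitting.** Let

$$\psi(x)=\max_y\Big\{\langle Kx,y\rangle-h^*(y)-\tfrac\delta2\|y-y^0\|^2\Big\},\qquad P=f+g+\psi .$$

The maximizer is $y(x)=\mathbf{prox}_{h^*/\delta}(y^0+Kx/\delta)$, which Moreau's identity computes from $\mathbf{prox}_h$. We have $\nabla\psi(x)=K^Ty(x)$. The function $\psi$ satisfies (1) with the matrix $K^TK/\delta$, and

$$\psi(x)\le h(Kx)\le\psi(x)+\epsilon/2. \tag{5}$$

Write $P=F+\varphi+g$ in one of two ways:

- *Joint version:* $F=f+\psi$, $\varphi=0$, and $Q=H+K^TK/\delta$.
- *Sliding version:* $F=f$, $\varphi=\psi$, and $Q=H$.

In both, $F$ satisfies (1) with the matrix $Q\preceq LI$ and has a stochastic gradient $\widehat{\nabla F}$ satisfying (2). The next lemma supplies proximal steps in a variable metric.

**Lemma 1.** *Let $w,G'\in\mathbb R^p$ and $\frac\tau2I\preceq M\preceq L'I$. With $O(1+\sqrt{L/\tau})$ evaluations of $\nabla\varphi$ and $\mathbf{prox}_g$, one can compute $x^+\in\mathcal X$ and the slope $b$ of an affine function $\ell^0$ such that*

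$$\langle G',x^+-w\rangle+\tfrac12\|x^+-w\|_M^2+(\varphi+g)(x^+)\le\ell^0(w)-\tfrac14\|G'+b\|_{M^{-1}}^2. \tag{6}$$

*The function $\ell^0$ is a known convex combination of tangents of $\varphi$, plus an affine minorant of $g$.*

Each such step has an associated dual point. It is $y(w)$ in the joint version. In the sliding version it is the corresponding convex combination of the values of $y(\cdot)$ at the tangency points.

**Choice of the center.** Let $\mu_0=\mathcal N(x^0,s^2I)$. For a convex piecewise affine $V:\mathbb R^p\to\mathbb R$, define

$$\Phi(V)=\max_{\zeta\in\mathbb R^p}\Big\{-\log\int e^{-V(x)-\langle\zeta,x-x^0\rangle}d\mu_0(x)-R_X\|\zeta\|\Big\}. \tag{7}$$

By Jensen's inequality the objective is at most $\int V d\mu_0-R_X\|\zeta\|$. Hence a maximizer exists and $\Phi(0)=0$. Let $\mu_V$ be the probability measure proportional to $e^{-V(x)-\langle\zeta,x\rangle}d\mu_0(x)$ at the maximizer. The optimality condition in (7) places its mean in $\mathbb B$. Computing $\mu_V$ requires no oracle call.

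---

**Algorithm 1** Tilt-or-Cut

**Initialization:** $j=1$, $\bar x=x^0$, $W=I/\tau$, $V=0$.

**Main loop:** while $j\le N$, do the following.

1. Let $c$ and $\Sigma$ be the mean and covariance of $\mu_V$. Set
$$w=(A_{j-1}\bar x+\eta_jc)/A_j,\qquad M=(W+I/L')^{-1}.$$
2. Draw $G'=\widehat{\nabla F}(w)$, compute $(x^+,b)$ by Lemma 1, and draw $G''=\widehat{\nabla F}(x^+)$. Set
$$v=G'+b,\qquad D=\tfrac14\|v\|_W^2,\qquad u=G''-G'.$$
3. Draw an independent $\omega\sim\mathrm{Bernoulli}(\gamma)$ and execute the first case that applies. When a fresh estimate $G$ is drawn, write $a(x)=\langle G+b,x-w\rangle+D$.

   - **Dilation step**, if $\langle u,x^+-w\rangle>\frac14\|x^+-w\|_M^2+\vartheta$. If $\omega=1$, set
   $$W\leftarrow W-\frac{Wuu^TW}{2\|u\|_W^2}.$$
   - **Long step**, if $16\eta_j^2\|v\|_\Sigma^2\le\min\{1,\gamma+A_jD\}$. Draw $G=\widehat{\nabla F}(w)$, record $\theta=\eta_j$, and set
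   $$V\leftarrow V+\theta a,\qquad \bar x\leftarrow x^+,\qquad j\leftarrow j+1.$$
   - **Short step**, otherwise. Set
   $$\lambda=\frac1{120\|v\|_\Sigma},\qquad \beta=\frac{\gamma\lambda}{2\eta_j},\qquad \bar x\leftarrow(1-\beta)\bar x+\beta x^+.$$
   If $\omega=1$, let $G$ be the average of $\lceil1/\gamma\rceil$ draws of $\widehat{\nabla F}(w)$, and add the *cut* $V\leftarrow V+\lambda\max\{a,0\}$.

**Output:** Index iterations by $t$, with dual points $y_t$. Let $\mathcal I$ index the long steps and $\mathcal J$ the cuts. Choose $\theta_t\in[0,\lambda_t]$ for $t\in\mathcal J$ to maximize $\min_{x\in\mathbb B}\sum_{\mathcal I\cup\mathcal J}\theta_ta_t(x)$. With $\Theta=\sum_{\mathcal I\cup\mathcal J}\theta_t$, return

$$\hat x=\frac1\Theta\Big(A_N\bar x+\sum_{\mathcal J}\theta_tx_t^+\Big),\qquad \hat y=\frac1\Theta\sum_{\mathcal I\cup\mathcal J}\theta_ty_t .$$

---

In a short step $16\eta_j^2\|v\|_\Sigma^2>\gamma$, so

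$$\lambda\le\eta_j/\sqrt\gamma,\qquad \beta\le1/2. \tag{8}$$

Thus $\bar x\in\mathcal X$ and $w\in\mathbb B$ throughout. Each update of $W$ decreases it, preserves positive definiteness, and halves its determinant. Hence $M$ always meets the hypothesis of Lemma 1.

**Remark 1.** Choosing $\epsilon$ below requires upper bounds on $e_k(H)$, $e_k(K)$ and $\chi$. The algorithm never uses the matrix $H$.

## 4 Convergence analysis

Put $C_0=256/\kappa^2$. The constants have not been optimized.

### 4.1 Bounded variance

**Theorem 1.** *Assume (1) and (2). Let $1\le k\le N$ and let $\epsilon>0$ satisfy*

$$\epsilon\ge C_0\left(\frac{e_k(H)R_X^2}{N^2}+\frac{e_k(K)R_XR_Y}{N}+\frac{\chi R_X}{\sqrt N}+\frac{k\chi R_X}{N}\right). \tag{9}$$

*Then the joint version of Algorithm 1 stops almost surely, and*

$$\mathbb E\,\mathcal G^\star(\hat x,\hat y)\le53\epsilon .$$

*The expected number of calls to each of $\widehat{\nabla f}$, $K$, $K^T$ and $\mathbf{prox}_h$ is $O(N)$. The expected number of calls to $\mathbf{prox}_g$ is*

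$$O\big(N+R_X\sqrt{L_f/\epsilon}+L_KR_XR_Y/\epsilon\big). \tag{10}$$

Since $k=1$ is allowed, the least admissible $N$ makes every count, including (10), at most a constant times that required by (3).

**Corollary 1.** *With $k=\lceil\sqrt N\rceil$, for any integer $m\ge1$ one obtains an expected gap of order*

$$\frac{\sigma_{m+1}(H)R_X^2}{N^2}+\frac{\sigma_{m+1}(K)R_XR_Y}{N}+\frac{\chi R_X}{\sqrt N}+2^{-\sqrt N/m}\left(\frac{L_fR_X^2}{N^2}+\frac{L_KR_XR_Y}{N}\right).$$

*The same $k$ also yields the order*

$$\frac{\operatorname{tr}(H)R_X^2}{N^{5/2}}+\frac{\|K\|_FR_XR_Y}{N^{5/4}}+\frac{\chi R_X}{\sqrt N}.$$

**Remark 2.** Once its last term is dominated, the first bound is optimal in the same sense as (3). The class with prescribed bounds on the $(m+1)$st singular values contains the class with those bounds on the norms.

The next consequence needs only the assumptions of Ko and Won.

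**Corollary 2.** *Take $H=L_fI$. For $\epsilon>0$, let $k=\lceil p\log_2(2+(L_fR_X^2+L_KR_XR_Y)/\epsilon)\rceil$. An expected gap of $O(\epsilon)$ is attained with*

$$N=O\!\left(k+\frac{k\chi R_X}{\epsilon}+\frac{\chi^2R_X^2}{\epsilon^2}\right).$$

For example, suppose $\chi R_X/\epsilon=p$ and the ratio inside the logarithm is polynomial in $p$. Then $N=\tilde O(p^2)$, which matches the statistical term up to logarithms. Averaging the noise out of every cut gives $\tilde O(p^3)$, and (3) can require an arbitrarily high power of $p$.

**Theorem 2.** *For the sliding version, the gap bound of Theorem 1 holds with the term containing $e_k(K)$ deleted from (9). The expected number of stochastic gradients is $O(N)$, and (10) bounds the expected number of all other calls.*

**Remark 3.** For unbounded $\mathcal Y$, the same proofs bound the gap restricted to $\|y-y^0\|\le R_Y$. For unbounded $\mathcal X$, adding the indicator of $\mathbb B$ to $g$ gives the gap restricted to $\mathbb B$. The proximity operator of this sum is then required.

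### 4.2 Bounded covariance

**Theorem 3.** *Suppose also that the conditional covariance of each stochastic gradient is at most $\chi_0^2I$. Replace the last term of (9) by $k\chi_0R_X/N$. Then the oracle counts of Theorem 1 hold, and the expected suboptimality of $\hat x$ in (P) is at most $51\epsilon$.*

**Corollary 3.** *If $\chi_0^2\le\chi^2/N$, as for isotropic noise in dimension $p\ge N$, then $k=N$ gives an expected suboptimality of order*

$$\frac{e_N(H)R_X^2}{N^2}+\frac{e_N(K)R_XR_Y}{N}+\frac{\chi R_X}{\sqrt N}\ \le\ \frac{\operatorname{tr}(H)R_X^2}{N^3}+\frac{\|K\|_FR_XR_Y}{N^{3/2}}+\frac{\chi R_X}{\sqrt N}.$$

### 4.3 Outline of the proofs

Denote the errors of $G',G'',G$ by $\xi',\xi'',\xi$, and put $r=\vartheta+2\|\xi''\|^2/\tau$. With $\mathcal I$ and $\mathcal J$ referring to completed iterations, define

$$\Xi=A_{j-1}P(\bar x)-\sum_{\mathcal I}\theta_t\big(P(x_t^+)-r_t\big)+\sum_{\mathcal J}\lambda_t\big(r_t+s\sqrt\tau\,\|\nabla a_t\|_{W_t}\big)-\Phi(V).$$

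Initially $\Xi=0$. Let $c_0=1/2400$.

**Proposition 1.** *If $\chi R_X/\sqrt N\le\kappa^2\epsilon$, then in each iteration, conditionally on the past,*

$$\mathbb E[\Xi^{\rm new}-\Xi]\le\gamma\big(\mathbb P(\text{long step})-c_0\,\mathbb P(\text{short step})+4\kappa\big).$$

Let $\bar a$ be the function $a$ with $G$ replaced by $\nabla F(w)$. Up to errors, a short step changes $A_{j-1}P(\bar x)$ by at most $\gamma\lambda\bar a(c)/2$. With probability $\gamma$, its cut raises $\Phi$ by at least $\lambda\bar a(c)/2+c_0$. The terms in $\bar a(c)$ cancel whatever their sign.

A determinant argument bounds the dilation steps, and the Gibbs variational inequality converts $\Xi$ into a gap bound. The Supplementary Material contains all proofs.

## 5 Discussion

Large singular values can be removed from (3) at no cost in its noise term. Three questions remain.

First, we do not know whether the term $k\chi R_X/N$ is necessary for $k>\sqrt N$, and we do not claim that (4) is optimal for every spectrum. Second, we do not know whether $O(N)$ evaluations of $\mathbf{prox}_g$ can suffice at the same time. Third, the algorithm uses exact moments of log-concave measures and has very large constants. We report no experiments, and a practical version remains to be found.

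# Supplementary Material

## A Preliminary lemmas

**Proof of Lemma 1.** Let $q(x)=\langle G',x-w\rangle+\frac12\|x-w\|_M^2$ and $\phi=q+\varphi$. Then $\phi$ is $\bar L$-smooth with $\bar L=L'+L$. Put $\alpha_i=i/(2\bar L)$ and $B_i=\sum_{n\le i}\alpha_n$, so that $B_i\ge\bar L\alpha_i^2$.

Start from $x_0=z_0=w$ and $\Psi_0=\frac12\|\cdot-w\|^2$. With $\phi_i$ the tangent of $\phi$ at $u_i$, iterate

$$u_i=\frac{B_{i-1}x_{i-1}+\alpha_iz_{i-1}}{B_i},\qquad \Psi_i=\Psi_{i-1}+\alpha_i(\phi_i+g),$$

$$z_i=\arg\min\Psi_i,\qquad x_i=\frac{B_{i-1}x_{i-1}+\alpha_iz_i}{B_i}.$$

Each $z_i$ costs one evaluation of $\mathbf{prox}_{B_ig}$. We claim that $\min\Psi_i\ge B_i(\phi+g)(x_i)$, with both sides zero at $i=0$. By induction and the strong convexity of $\Psi_{i-1}$,

$$\begin{aligned}\min\Psi_i&\ge B_{i-1}(\phi_i+g)(x_{i-1})+\alpha_i(\phi_i+g)(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\&\ge B_i\big[(\phi_i+g)(x_i)+\tfrac{\bar L}2\|x_i-u_i\|^2\big]\ge B_i(\phi+g)(x_i).\end{aligned}$$

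Stop at $J=\lceil\sqrt{8\bar L/\tau}\rceil$, so that $B_J\ge2/\tau$, and set $x^+=x_J$.

The last proximal evaluation provides a subgradient of $g$ at $z_J$. Replacing $g$ by the corresponding tangent leaves $\min\Psi_J$ unchanged. Let $\ell^0$ be this tangent plus the tangents of $\varphi$ at the $u_i$, weighted by $\alpha_i/B_J$. Tangents of $q$ lie below $q$, and $I/B_J\preceq M$. Therefore

$$(\phi+g)(x^+)\le\min_x\big\{\langle G',x-w\rangle+\ell^0(x)+\|x-w\|_M^2\big\},$$

which is (6). ∎

**Lemma A.1.** *For a matrix $A$ and $k\ge1$, with $\log^+=\max\{\log,0\}$:*

*(a) If $t>0$ and $t\ge e_k(A)$, then $\sum_i\log_2^+(\sigma_i(A)/t)\le k$.*

*(b) For integers $m\ge1$, $e_k(A)\le\max\{\sigma_{m+1}(A),2^{-k/m}\|A\|\}$.*

*(c) For $q\ge1$, $e_k(A)\le k^{-1/q}\|A\|_{S_q}$.*

*Proof.* For (a), apply the definition with $i$ the number of singular values above $t$. For (b), bound the first $m$ singular values by $\|A\|$ and the others by $\sigma_{m+1}(A)$. For (c), the AM–GM inequality bounds the $q$th power of the $i$th term by $2^{-qk/i}\|A\|_{S_q}^q/i$, and $(k/i)2^{-k/i}\le1$. ∎

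We use two published facts.

- A probability density proportional to a log-concave function times the density of $\mu_0$ has covariance at most $s^2I$ (Brascamp and Lieb, 1976).
- A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb P(|X|>t)\le e^{1-t}$. Linear images of log-concave measures are log-concave (Lovász and Vempala, 2007, §5).

**Lemma A.2.** *Let $\mu_V$ have mean $c$ and covariance $\Sigma$, and let $a$ be affine with slope $u+z$.*

*(a) If $\|u\|_\Sigma\le1/4$, then*
$$\Phi(V+a)-\Phi(V)\ge a(c)-12\|u\|_\Sigma^2-s^2\|z\|^2.$$

*(b) If $\|u\|_\Sigma=1/120$, then*
$$\Phi(V+\max\{a,0\})-\Phi(V)\ge\tfrac12a(c)+c_0-s\|z\|-s^2\|z\|^2.$$

*Proof.* Expectations are under $\mu_V$. Keeping $\zeta$ fixed in (7) gives $\Phi(V+\phi)-\Phi(V)\ge-\log\mathbb Ee^{-\phi}$.

Let $\Lambda(z)=\log\mathbb Ee^{-\langle z,x-c\rangle}$. It vanishes at 0 together with its gradient. Its Hessian is the covariance of an exponential tilt of $\mu_V$, so the first fact gives $\Lambda(z)\le s^2\|z\|^2/2$.

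The second fact gives $\mathbb E|X|^n\le e\cdot n!$. Hence $\mathbb Ee^{tX}\le1+e\sum_{n\ge2}t^n\le1+6t^2$ for $0\le t\le1/2$. By convexity,

$$\Lambda(u+z)\le\tfrac12\Lambda(2u)+\tfrac12\Lambda(2z)\le12\|u\|_\Sigma^2+s^2\|z\|^2,$$

which proves (a).

For (b), write $\max\{a,0\}=(a+|a|)/2$. The Cauchy–Schwarz inequality gives

$$-\log\mathbb Ee^{-\max\{a,0\}}\ge\tfrac12a(c)-\tfrac12\Lambda(u+z)-\tfrac12\log\mathbb Ee^{-|a|}.$$

The standard deviation of $a$ is at least $t=1/120-s\|z\|$. If $t>0$, the density of $a$ is at most $1/t$, so

$$\mathbb Ee^{-|a|}\le\frac1t\int_{-t/2}^{t/2}e^{-|y|}dy\le1-\frac t4+\frac{t^2}{24}\le e^{-t/5}.$$

For $t\le0$, the bound $\mathbb Ee^{-|a|}\le e^{-t/5}$ is trivial. Since $\frac1{1200}-\frac6{120^2}=c_0$, part (b) follows. ∎

Call an iteration *quiet* if $\|\xi''-\xi'\|^2\le\tau\vartheta/16$.

**Lemma A.3.** *If $\sum_i\log_2^+(128\sigma_i(Q)/\tau)\le6k$, then $W$ is updated in at most $23k$ quiet iterations.*

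*Proof.* Put $d=x^+-w$ and $\bar u=\nabla F(x^+)-\nabla F(w)$, and let $D_F$ be the Bregman divergence of $F$. For every $z$,

$$0\le D_F(x^+-z,w)\le D_F(x^+,w)-\langle\bar u,z\rangle+\tfrac12\|z\|_Q^2.$$

Add the same inequality with the two points exchanged and $z$ negated. This gives $2\langle\bar u,z\rangle\le\langle\bar u,d\rangle+\|z\|_Q^2$. Optimizing the scale of $z$ yields $\bar u\bar u^T\preceq\langle\bar u,d\rangle Q$.

Consider a quiet dilation step and let $\rho=\|u\|_{M^{-1}}$. Its test implies $\rho\|d\|_M>\frac14\|d\|_M^2+\vartheta$. Hence $\|d\|_M<4\rho$ and $\rho^2>\vartheta$.

It follows that $\|u-\bar u\|^2\le\tau\rho^2/16$. Since $M^{-1}\preceq2I/\tau$, we get $\|\bar u\|_{M^{-1}}\le2\rho$ and $\langle\bar u,d\rangle\le8\rho^2$. Therefore

$$uu^T\preceq2\bar u\bar u^T+2\|u-\bar u\|^2I\preceq\rho^2(16Q+\tau I/8).$$

In particular $\|u\|^2\le\rho^2L'/2$, so $\|u\|_W^2=\rho^2-\|u\|^2/L'\ge\rho^2/2$. Let $B$ be the positive part of the symmetric matrix $32Q-\tau I/4$. We have shown that

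$$uu^T/\|u\|_W^2\preceq B+\tau I/2. \tag{11}$$

Now let $S=W^{1/2}BW^{1/2}$ and $\hat u=W^{1/2}u/\|u\|_W$. By the matrix determinant lemma, every update of $W$ multiplies $\det(I+BW)$ by

$$1-\tfrac12\big(1-\hat u^T(I+S)^{-1}\hat u\big)\le1.$$

For a quiet update, (11) and $\tau W\preceq I$ give $I+S\succeq\frac12I+\hat u\hat u^T$. Then $\hat u^T(I+S)^{-1}\hat u\le2/3$, and the factor is at most $5/6$.

The determinant is always at least 1. Initially it is at most $\prod_i\max\{1,128\sigma_i(Q)/\tau\}\le2^{6k}$. The claim follows from $6\log2/\log(6/5)<23$. ∎

## B Proof of Proposition 1

The parameter choices and the hypothesis give

$$\frac k{2\epsilon}\le A_N\le\frac k\epsilon,\qquad \eta_j^2s^2\tau\le2\kappa^2A_j,\qquad \eta_Ns\chi\le\kappa^2\sqrt\gamma,\qquad \frac{\chi^2}\tau\le\kappa\vartheta. \tag{12}$$

All points lie in $\mathbb B$ and all weights are bounded. Moreover, (6) and $\ell^0(x^0)\le(\varphi+g)(x^0)$ bound $\|b\|$ and $|g(x^+)|$ by an instance-dependent multiple of $1+\|G'\|$. All quantities below are therefore integrable.

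A dilation step does not change $\Xi$. Consider any other step and put $d=x^+-w$. Convexity, the test in step 3 and Young's inequality give

$$\begin{aligned}F(x^+)&\le F(w)+\langle G',d\rangle+\langle u,d\rangle-\langle\xi'',d\rangle\\&\le F(w)+\langle G',d\rangle+\tfrac12\|d\|_M^2+r.\end{aligned}$$

Let $\ell$ be $\ell^0$ plus the tangent of $F$ at $w$. Then $\ell\le P$. By (6) and $M^{-1}\succeq W$, we have $P(x^+)\le\ell(w)-D+r$. With $\bar a(x)=\langle\nabla\ell,x-w\rangle+D$, this gives

$$\bar a(x)\le\ell(x)-P(x^+)+r\quad\text{for all }x,\qquad a(x)=\bar a(x)+\langle\xi,x-w\rangle. \tag{13}$$

Take $x=\bar x$ and use $A_{j-1}\bar a(\bar x)+\eta_j\bar a(c)=A_j\bar a(w)=A_jD$. We obtain

$$A_{j-1}\big(P(x^+)-P(\bar x)\big)\le\eta_j\bar a(c)-A_jD+A_{j-1}r. \tag{14}$$

Let $\mathbb E'$ be expectation conditional on everything through step 2, which determines the type of step. Then $\mathbb E'\xi=0$, and $\nabla a=v+\xi-\xi'$. Define $Z\ge0$ by

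$$Z^2=\eta_N^2s^2(\chi^2+\|\xi'\|^2)/\gamma .$$

**Long step.** Here

$$\Xi^{\rm new}-\Xi=A_{j-1}\big(P(x^+)-P(\bar x)\big)+\eta_jr-\big(\Phi(V+\eta_ja)-\Phi(V)\big).$$

The condition for a long step gives $\|\eta_jv\|_\Sigma\le1/4$ and $12\|\eta_jv\|_\Sigma^2\le\gamma+A_jD$. By (14) and Lemma A.2(a),

$$\mathbb E'[\Xi^{\rm new}-\Xi]\le\gamma+A_Nr+\gamma Z^2. \tag{15}$$

**Short step.** By convexity, $A_{j-1}P(\bar x)$ changes by at most $\beta$ times the right side of (14).

Put $z=\lambda s\|\xi-\xi'\|$. Then $\mathbb E'z^2\le Z^2$ by (8). If $\omega=1$, Lemma A.2(b) and $\tau W\preceq I$ bound the remaining change in $\Xi$ by

$$\lambda r+\lambda s\sqrt\tau\|v\|_W-\tfrac\lambda2a(c)-c_0+2z+z^2.$$

Since $\beta\eta_j=\gamma\lambda/2$, the terms in $\bar a(c)$ cancel in expectation. Also $\beta A_{j-1}+\gamma\lambda\le A_j$ by (8). Thus

$$\mathbb E'[\Xi^{\rm new}-\Xi]\le A_Nr+\gamma(-c_0+Y+2Z+Z^2), \tag{16}$$

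where $Y=\lambda s\sqrt\tau\|v\|_W-\lambda A_jD/(2\eta_j)$. By (12) and $\|v\|_W=2\sqrt D$,

$$Y\le\frac{3\kappa\sqrt{A_jD}-A_jD/2}{120\,\eta_j\|v\|_\Sigma}.$$

If $A_jD\ge1$, then $Y\le0$. If $A_jD<1$, failure of the condition for a long step gives $4\eta_j\|v\|_\Sigma>\sqrt{A_jD}$. In both cases $Y\le\kappa$.

Finally, average over step 2. By (12), $A_N\mathbb Er\le2\kappa\gamma$ and $\mathbb EZ^2\le2\kappa^4$, so $\mathbb E(2Z+Z^2)\le\kappa$. These error terms are nonnegative, so their dependence on the type of step is harmless. Combining (15) and (16) proves the proposition. ∎

## C Proofs of the theorems and corollaries

**Proof of Theorems 1–3.** For Theorems 1 and 2, put $\chi_0=\chi$. In each theorem, the hypothesis implies that of Proposition 1, and also $\eta_N\chi_0R_X\le\kappa$.

Stop the algorithm after at most $n$ iterations. Let $T$ be the number performed, $T_s$ the number of short steps, $T_d$ the number of dilation steps, and $U$ the number of updates of $W$.

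*Step 1: dilation steps.* In the joint version, the hypothesis gives $e_k(H)\le\tau/256$ and $e_k(K)^2/\delta\le\tau/256$. Weyl's inequality gives

$$\sigma_{2i}(Q)\le\sigma_{2i-1}(Q)\le2\max\{\sigma_i(H),\sigma_i(K)^2/\delta\}.$$

By Lemma A.1(a),

$$\sum_i\log_2^+\frac{128\sigma_i(Q)}\tau\le2\sum_i\log_2^+\frac{256\sigma_i(H)}\tau+2\sum_i\log_2^+\frac{256\sigma_i(K)^2}{\delta\tau}\le6k.$$

In the sliding version the left side is at most $k$, with no condition on $K$. Lemma A.3 therefore applies in both versions.

We have $\mathbb E\|\xi''-\xi'\|^2\le2\chi^2$. By Markov's inequality and (12), each iteration fails to be quiet with conditional probability at most $32\kappa$. Since $\omega$ is drawn independently,

$$\mathbb EU=\gamma\,\mathbb ET_d\le23k+32\kappa\gamma\,\mathbb ET.$$

Summing Proposition 1 gives $\mathbb E\Xi\le k-c_0\gamma\mathbb ET_s+4\kappa\gamma\mathbb ET$. Since $T_s\ge T-N-T_d$,

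$$\begin{aligned}\mathbb E\Big[\Xi+\frac{k+U}2\Big]&\le2k+\gamma\mathbb ET_d-(c_0-4\kappa)\gamma\mathbb ET\\&\le25k-(c_0-36\kappa)\gamma\mathbb ET.\end{aligned} \tag{17}$$

*Step 2: the certificate.* This step is pathwise. For $x\in\mathbb B$, let $\nu=\mathcal N(x,s^2\tau W)$, with $W$ at its current value. The Gibbs variational inequality and $\langle\zeta,x-x^0\rangle\le R_X\|\zeta\|$ give

$$\Phi(V)\le\int Vd\nu+\mathrm{KL}(\nu\|\mu_0).$$

Since $\tau W\preceq I$ and $\det(\tau W)=2^{-U}$,

$$\mathrm{KL}(\nu\|\mu_0)\le\frac{R_X^2}{2s^2}+\frac{U\log2}2\le\frac{k+U}2.$$

The affine terms of $V$ integrate to their values at $x$. For the cuts, $W\preceq W_t$ gives

$$\int Vd\nu\le V(x)+\sum_{\mathcal J}\lambda_ts\sqrt\tau\|\nabla a_t\|_{W_t}.$$

By the definition of $\Xi$, it follows that

$$A_{j-1}P(\bar x)-\sum_{\mathcal I}\theta_t\big(P(x_t^+)-r_t\big)+\sum_{\mathcal J}\lambda_tr_t\le\Xi+\frac{k+U}2+\min_{\mathbb B}V. \tag{18}$$

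Choose $\theta_t$ for $t\in\mathcal J$ as in the output step. We have $\lambda_t\max\{a_t,0\}=\max_{0\le\theta\le\lambda_t}\theta a_t$, so the minimax theorem gives $\min_{\mathbb B}V=\min_{\mathbb B}\sum_{\mathcal I\cup\mathcal J}\theta_ta_t$. Define

$$\mathcal S(x)=A_{j-1}P(\bar x)+\sum_{\mathcal J}\theta_tP(x_t^+)-\sum_{\mathcal I\cup\mathcal J}\theta_t\ell_t(x).$$

Substituting (13) into (18) shows that, for all $x\in\mathbb B$,

$$\mathcal S(x)\le\Xi+\frac{k+U}2+\sum_{\mathcal I}\theta_t\langle\xi_t,x-w_t\rangle+\sum_{\mathcal J}\lambda_t|\langle\xi_t,x-w_t\rangle|. \tag{19}$$

The function $P$ is closed and has bounded domain, so it has a minimizer $x^\ast\in\mathbb B$. Since $\ell_t\le P$ and $A_{j-1}=\sum_{\mathcal I}\theta_t$, we have $\mathcal S(x^\ast)\ge0$.

*Step 3: the noise.* At $x=x^\ast$, the first sum in (19) has mean zero. A cut occurs with conditional probability at most $\gamma$ and averages at least $1/\gamma$ samples. By (8), each iteration therefore contributes to the second sum at most

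$$\gamma\cdot\frac{\eta_N}{\sqrt\gamma}\cdot\sqrt\gamma\chi_0\cdot2R_X\le2\kappa\gamma$$

in expectation. Since $38\kappa\le c_0/2$, (17) and (19) give

$$\mathbb E\mathcal S(x^\ast)+\tfrac12c_0\gamma\,\mathbb ET\le25k. \tag{20}$$

When $\chi_0=\chi$, we can also take the supremum over $x\in\mathbb B$ in (19). For the second sum, use $|\langle\xi_t,x-w_t\rangle|\le2R_X\|\xi_t\|$, which gives the same bound per iteration.

The supremum of the first sum is a mean-zero term plus $R_X\|\sum_{\mathcal I}\theta_t\xi_t\|$. By orthogonality of martingale differences and (12), its expectation is at most $R_X\sqrt N\eta_N\chi\le k$. Hence

$$\mathbb E\sup_{\mathbb B}\mathcal S\le26k. \tag{21}$$

*Step 4: oracle counts.* Let $n\to\infty$. By (20) and monotone convergence, the expected total number of iterations is at most $50N/c_0$. In particular, the algorithm stops almost surely.

Each iteration uses at most four stochastic gradients in conditional expectation, at most two evaluations of $\nabla\psi$ outside Lemma 1, and one application of Lemma 1. The stated counts follow because

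$$N\sqrt{L/\tau}\le\kappa^{-1}\big(R_X\sqrt{L_f/\epsilon}+L_KR_XR_Y/\epsilon\big).$$

*Step 5: accuracy.* Both $\mathcal S(x^\ast)$ and $\sup_{\mathbb B}\mathcal S$ are nonnegative. By Fatou's lemma, their bounds in (20) and (21) hold at termination, where $\Theta\ge A_N\ge k/(2\epsilon)$.

By convexity, $P(\hat x)-P(x^\ast)\le2\epsilon\,\mathcal S(x^\ast)/k$. Together with (5), this proves Theorem 3.

The tangent of $\psi$ at any point $x'$ is at most $\langle Kx,y(x')\rangle-h^*(y(x'))$. Concavity of $\mathcal L$ in $y$ then gives $\ell_t\le\mathcal L(\cdot,y_t)$ in both versions. Consequently $\Theta\big(P(\hat x)-\mathcal L(x,\hat y)\big)\le\mathcal S(x)$ for all $x\in\mathcal X$. By (5) and (21),

$$\mathbb E\,\mathcal G^\star(\hat x,\hat y)\le\frac\epsilon2+\frac{2\epsilon}k\,\mathbb E\sup_{\mathbb B}\mathcal S\le53\epsilon,$$

which proves Theorems 1 and 2. ∎

**Proof of Corollaries 1–3.** For Corollary 1, use $\lceil\sqrt N\rceil/N\le2/\sqrt N$ in Theorem 1. The first bound follows from Lemma A.1(b). The second follows from Lemma A.1(c), with $q=1$ for $H$ and $q=2$ for $K$.

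For Corollary 2, Lemma A.1(b) with $m=p$ bounds the sum of the first two terms of (4) by $\epsilon$. Taking $N=\lceil k+k\chi R_X/\epsilon+\chi^2R_X^2/\epsilon^2\rceil$ bounds each of the other two by $\epsilon$. Apply Theorem 1 with accuracy $3C_0\epsilon$.

For Corollary 3, take $k=N$ in Theorem 3. Then $k\chi_0/N\le\chi/\sqrt N$, and Lemma A.1(c) gives the displayed inequality. ∎
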